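# When Inertia Gives Superpolynomial Convergence for the Split Common Fixed-Point Problem with Lipschitz Quasi-Nonexpansive Operators in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial iteration of Dang and Gao (2013) with parameters chosen online by a deterministic rule, in exact arithmetic. The relaxation parameters range over $(0,1)$, and the inertial parameter ranges over an interval $\Theta\ni0$. For quasi-nonexpansive operators with a known Lipschitz constant, in any fixed dimension $d\ge2$, a superpolynomial worst-case residual rate is attainable if and only if $\Theta$ contains a negative number and a number of modulus greater than one. The optimal number of iterations for residual $\varepsilon$ is then of exact order $\log^2(1/\varepsilon)$ if $\Theta$ is bounded, and $\log(1/\varepsilon)$ otherwise. For nonnegative inertia it is of exact order $\varepsilon^{-2}$. The fast rule observes only step lengths and needs no error bound, but its constant is exponential in $d$. If continuity is dropped and $d\ge3$, no range $\Theta$ improves on $\varepsilon^{-2}$.

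## 1. Introduction

Many problems in image reconstruction and treatment planning impose one convex constraint on an unknown and another on its image under a linear map. Censor and Elfving [1] formalized this as the split feasibility problem: find $x$ with

$$x\in C,\qquad Ax\in Q, \tag{1}$$

where $C$ and $Q$ are closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. Byrne's CQ algorithm [2] solves (1) by projections.

In the split common fixed-point problem (SCFP) of Censor and Segal [3], the sets are given as $C=\mathrm{Fix}(U)$ and $Q=\mathrm{Fix}(T)$. Moudafi [4] treated quasi-nonexpansive $U$ and $T$ by iterating

$$S_{\alpha,\gamma}=\big((1-\alpha)I+\alpha U\big)\circ\big(I-\gamma A^*(I-T)A\big). \tag{2}$$

Dang and Gao [5] added an inertial term in the manner of [6, 7]:

$$x^{k+1}=S_{\alpha_k,\gamma}\big(x^k+\theta_k(x^k-x^{k-1})\big). \tag{3}$$

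They proved weak convergence under demiclosedness when $0\le\theta_k\le\theta<1$ and $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$. They also observed that $\theta_k$ can be selected online from the current step length. Since inertia is introduced for speed, this raises the question of how fast any online selection can make (3).

The known rates do not answer it. For inertial iterations of quasi-nonexpansive operators, the general residual estimate has order $k^{-1/2}$, as without inertia [8]. For one nonexpansive operator, the optimal dimension-free order is $k^{-1}$ [9]. However, that lower bound needs the dimension to grow with $k$, while lower bounds of the type in [10] need coefficients fixed in advance. In fixed dimension, cutting-plane methods use $O(\log(1/\varepsilon))$ evaluations [11, 12], but they may place these anywhere. Iteration (3) must start each step on the line through its last two iterates.

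We answer the question for Lipschitz operators in each fixed dimension $d\ge2$, apart from the exact exponent in one borderline case. We normalize $\|A\|\le1$, let both $\alpha_k$ and $\gamma_k$ vary in $(0,1)$, and confine $\theta_k$ to an interval $\Theta\ni0$. Put $\bar\theta=\sup_{\theta\in\Theta}|\theta|$. The optimal number of iterations is as follows (Theorem 11).

| Range of the inertial parameter | Iterations for residual $\varepsilon$ |
|---|---|
| $\Theta\subset[0,\infty)$, or $\bar\theta<1$ | order $\varepsilon^{-2}$ |
| negative values allowed, $\bar\theta=1$ | between orders $\varepsilon^{-1/2}$ and $\varepsilon^{-2}$ |
| negative values allowed, $1<\bar\theta<\infty$ | order $\log^2(1/\varepsilon)$ |
| negative values allowed, $\bar\theta=\infty$ | order $\log(1/\varepsilon)$ |

Thus, enlarging $[0,1]$ to $[-\delta,1+\delta]$, for any $\delta>0$, changes the best residual attainable in $N$ steps from order $N^{-1/2}$ to exponentially small in $\sqrt N$. For discontinuous quasi-nonexpansive operators, the order remains $\varepsilon^{-2}$ or worse for every $\Theta$ once $d\ge3$ (Theorem 12).

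The main step is Lemma 7. It shows that one inertial term can reproduce, to any accuracy, a method that combines all its earlier evaluations. The pattern of computing a quantity, using it, and removing it again comes from reversible and catalytic computation [13–15]. Here it is combined with rescaling, which hides a stored vector from a Lipschitz operator. The center-of-gravity search and the resisting-oracle method are classical [12]. Negative momentum and negative steps are known to help in min-max problems [16, 17]. Work on limited memory treats different questions, namely bit complexity [18] and the exact realization of given methods [19].

Section 2 collects the basic estimates. Section 3 states the algorithm, proves the upper and lower bounds, and combines them.

## 2. Preliminaries

An operator $U$ with a fixed point is *quasi-nonexpansive* if $\|Ux-q\|\le\|x-q\|$ for all $x$ and all $q\in\mathrm{Fix}(U)$. Equivalently,

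$$\langle x-Ux,\,x-q\rangle\ge\tfrac12\|x-Ux\|^2. \tag{4}$$

It is *firmly quasi-nonexpansive* if (4) holds with $1$ in place of $\frac12$. We write $\Gamma=\{x\in\mathrm{Fix}(U):Ax\in\mathrm{Fix}(T)\}$ and

$$r(x)=\big(\|x-Ux\|^2+\|Ax-TAx\|^2\big)^{1/2},\qquad F=(I-U)+A^*(I-T)A. \tag{5}$$

The function $r$ is the *residual*. It vanishes exactly on $\Gamma$.

**Definition 1.** For $L\ge1$, let $\mathcal P(d,L)$ be the class of problems $(A,U,T,x^0)$ such that $\dim H_1=d$, $\|A\|\le1$, the operators $U$ and $T$ are quasi-nonexpansive and $L$-Lipschitz, and $\|x^0-x^*\|\le1$ for some $x^*\in\Gamma$.

The two bounds by $1$ are normalizations of scale. The space $H_2$ is arbitrary.

**Lemma 2.** *For a problem in $\mathcal P(d,L)$, put $\Lambda=1+L$. For all $x\in H_1$ and $\tau\in[0,1)$:*

1. $\langle F(x),x-x^*\rangle\ge\frac12r(x)^2\ge\frac14\|F(x)\|^2$;
2. *$F$ and $r$ are $2\Lambda$-Lipschitz, and $F(x^*)=0$;*
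3. $\|S_{\tau,\tau}(x)-x+\tau F(x)\|\le\tau^2\Lambda^2\|x-x^*\|$;
4. $\|S_{1/2,1/2}(x)-x^*\|^2\le\|x-x^*\|^2-r(x)^2/(4\Lambda^2)$.

*Proof.* Part 1 follows from (4) for $U$ and $T$, together with $\|F\|\le\sqrt2\,r$. The maps $F_1=I-U$, $(I-T)A$ and $F_2=A^*(I-T)A$ are $\Lambda$-Lipschitz and vanish at $x^*$. This gives part 2. It also gives part 3, because

$$S_{\tau,\tau}(x)=x-\tau F_2(x)-\tau F_1\big(x-\tau F_2(x)\big).$$

For part 4, put $u=x-\frac12F_2(x)$, $a=\|Ax-TAx\|$ and $b=\|u-Uu\|$. By (4), the two factors of $S_{1/2,1/2}$ decrease the squared distance to $x^*$ by at least $a^2/4$ and $b^2/4$. Since $\|x-Ux\|\le b+\Lambda a/2$ and $\Lambda\ge2$, we have $r(x)^2\le\Lambda^2(a^2+b^2)$. ∎

**Lemma 3** (Grünbaum [20]). *If the boundary of a closed half-space passes through the centroid of a convex body in $\mathbb R^j$, then the half-space contains at most the fraction $1-1/e$ of the volume of the body.*

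## 3. The Inertial Algorithm and Its Optimal Rate of Convergence

### 3.1. The Inertial Algorithm

**Algorithm 4.**

*Initialization:* Set $x^{-1}=x^0$.

*Iterative step:* For $k\ge0$, choose $\theta_k\in\Theta$ and $\alpha_k,\gamma_k\in(0,1)$, and set

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=S_{\alpha_k,\gamma_k}(y^k). \tag{6}$$

**Definition 5.** A *rule* chooses each parameter deterministically from $d$, $L$, $\varepsilon$ and the vectors computed before that parameter is used. Let $N_\Theta(\varepsilon)$ be the least $N$ for which some rule ensures $\min_{k\le N}r(x^k)\le\varepsilon$ on every problem in $\mathcal P(d,L)$.

### 3.2. Acceleration of the Inertial Algorithm

In this subsection we assume

$$[-\mu,0]\subset\Theta,\qquad \beta\in\Theta,\qquad \mu>0,\qquad |\beta|\ge\beta_0>1. \tag{7}$$

The symbol $C_0$ denotes constants that depend only on $\mu$ and $\beta_0$. After a translation, $x^0=0$ and $\|x^*\|\le1$.

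We always take $\alpha_k=\gamma_k$ and write $S_\tau=S_{\tau,\tau}$. For now we also allow *idle* iterations, with $\alpha_k=\gamma_k=0$. They are removed at the end of the proof of Theorem 8. The algorithm *holds* the vector $x$ at time $k$ if $(x^{k-1},x^k)=(0,x)$. Initially it holds $0$.

**Lemma 6.** *For $t\in\mathbb R$ and $\tau\in[0,1)$, there is a list of parameters for at most*

$$C_0\Big(1+\frac{\log(2+|t|)}{\log|\beta|}\Big) \tag{8}$$

*iterations that changes any held vector $x$ into the held vector $S_\tau(tx)$. The list depends on neither $x$ nor the problem, and its inertial parameters lie in $[-\mu,0]\cup\{\beta\}$.*

*Proof.* Given $s\ne0$, we construct real numbers $v_0=1,v_1,\dots,v_m$ such that

$$v_i/v_{i-1}\in[-\mu,0)\cup\{\beta\},\qquad v_1+\dots+v_m=-1,\qquad v_m=s. \tag{9}$$

Fix an integer $n\ge1$. Call $z\beta^{-2n},z\beta^{-2n+1},\dots,z$ the block with endpoint $z$. Its first term has the sign of $z$, and its sum is $\kappa z$, where $\kappa=\sum_{i=0}^{2n}\beta^{-i}$. For either sign of $\beta$, we have $\frac12\le\kappa\le\beta_0/(\beta_0-1)$.

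If $s>0$, concatenate the blocks with endpoints $-(1/\kappa+s)$ and $s$. If $s<0$, use the endpoints $-1/\kappa$, $-s$ and $s$. In both cases the total sum is $-1$.

Starting from $v_0$, successive endpoints alternate in sign, and their ratios have modulus at most $(2+\kappa)(1+|s|)$. Hence the ratio on entering each block lies in $[-\mu,0)$ once $\beta^{2n}\ge(2+\kappa)(1+|s|)/\mu$. This proves (9) with $m\le C_0(1+\log(2+|s|)/\log|\beta|)$.

Run $m$ idle iterations with inertial parameters $v_i/v_{i-1}$. The increments are $v_ix$, so the last iterate is $0$ and the last increment is $sx$. If $t\ne0$, take $s=t/\beta$ and make one more iteration with inertia $\beta$ and relaxation $\tau$. If $t=0$, take $s=1$ and inertia $0$ instead. The algorithm then holds $S_\tau(tx)$. ∎

We call the map $x\mapsto S_\tau(tx)$ a *move*. The next lemma adds a value of $F$ to the held vector while almost preserving that vector.

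**Lemma 7.** *Let $K\ge\max\{10,n,\Lambda\}$ and $|c_{ji}|\le K$ for $1\le i<j\le n$. Define recursively*

$$p_j=\sum_{i<j}c_{ji}g_i,\qquad g_j=F(p_j)\qquad(1\le j\le n), \tag{10}$$

*and suppose that $\|g_j\|\le K$ for all $j$. For $j\le n$, $|c|\le K$ and $0<\delta\le1/K$, there is a composition $W$ of at most $3^j$ moves such that*

$$\|W(x)-(x+cg_j)\|\le\delta\qquad\text{whenever }\|x\|\le K^4. \tag{11}$$

*The moves depend only on $j$, $c$, $\delta$ and the coefficients in (10). Each has $|t|\le\delta^{-13^j}$.*

*Proof.* We use induction on $j$. If $c=0$, no move is needed. Otherwise choose the sign of $\eta=\pm\delta^{10}$ so that $\tau=-\eta c$ is positive. Then $\tau<1$. Put $\delta'=\delta^{13}$, and let $W$ consist of the following operations.

- (a) Multiply by $\eta$.
- (b) For each $i<j$, add $c_{ji}g_i$ with accuracy $\delta'$.
- (c) Apply $S_\tau$.
- (d) For each $i<j$, add $-c_{ji}g_i$ with accuracy $\delta'$.
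- (e) Multiply by $1/\eta$.

Operations (b) and (d) use the induction hypothesis and are empty for $j=1$. The number of moves is at most $3+2\sum_{i<j}3^i=3^j$. The bound on $|t|$ follows from $(\delta')^{-13^{j-1}}=\delta^{-13^j}$.

After each addition in (b), the held vector has norm at most $K^3+1$, so the induction hypothesis remains applicable. The result of (b) is

$$x'=\eta x+p_j+e_1,\qquad \|e_1\|\le K\delta'.$$

In particular, $\|x'-p_j\|\le2K^4|\eta|$ and $\|x'-x^*\|\le K^4$. Parts 2 and 3 of Lemma 2 give

$$S_\tau(x')=x'+\eta c\,(g_j+e_2),\qquad \|e_2\|\le4K^5|\eta|+K^7|\eta|\le2K^7|\eta|.$$

Before and after each addition in (d), the held vector has norm at most $K^3+3\le K^4$. Thus (d) subtracts $p_j$ with an error $e_3$ of norm at most $K\delta'$. After (e),

$$W(x)=x+cg_j+ce_2+(e_1+e_3)/\eta .$$

The total error is at most $2K^8\delta^{10}+2K\delta^3\le4\delta^2\le\delta$. ∎

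**Theorem 8.** *Assume (7) and let $0<\varepsilon\le\frac12$. There is a rule for Algorithm 4 that observes only the step lengths $\|x^k-x^{k-1}\|$ and, on every problem in $\mathcal P(d,L)$, stops at an iterate with $r(x^k)\le\varepsilon$ after at most*

$$C_0\,40^d\,\log\frac L\varepsilon\,\Big(1+\frac{\log(L/\varepsilon)}{\log|\beta|}\Big) \tag{12}$$

*iterations.*

*Proof.* Put

$$M=6\Lambda,\quad \xi=\frac{\varepsilon^2}{48},\quad \sigma=\frac{\xi^2}{32},\quad K=\Big(\frac{dM^2}{\sigma^2}\Big)^d,\quad \delta=K^{-10}. \tag{13}$$

We first allow idle iterations. We also allow an arbitrary error of at most $2\delta$ in each observed length.

*Step 1: stages.* At stage $j\ge0$, the rule has stored coefficients that define $g_1,\dots,g_j$ by (10). Writing $V_i=\mathrm{span}\{g_1,\dots,g_i\}$ and $V_0=\{0\}$, we maintain

$$\|p_i\|\le2,\qquad \mathrm{dist}(g_i,V_{i-1})\ge\sigma\qquad(i\le j). \tag{14}$$

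Hence $j\le d$ and $\|g_i\|\le M$. For $c\in\mathbb R^j$, put $Ec=\sum_ic_ig_i$, and let $G=E^*E$. For $j\ge1$ we have $\det G\ge\sigma^{2j}$ and $\|G\|\le dM^2$. Therefore

$$\|G^{-1}\|\le K,\qquad\text{and}\qquad \|Ec\|\le2\ \Longrightarrow\ \|c\|\le2\sqrt K\le K. \tag{15}$$

*Step 2: measurements.* A *probe* at $p=Ec$, with $\|p\|\le2$, temporarily appends $g=F(p)$ to the list (10). Reset the held vector to $0$ by the move with $t=\tau=0$, and apply Lemma 7 repeatedly. In this way the algorithm can hold any combination of $g_1,\dots,g_j,g$ with coefficients bounded by $K$, up to an error $(d+1)\delta$. The last step length then gives the norm of this combination to within $(d+3)\delta\le K\delta$.

Do this for $g$ and for each $g+g_i$. By polarization, and using the corresponding measurements from earlier stages, the rule obtains estimates of $\|g\|^2$, of $a=E^*g$ and of $G$. Each has error at most $K^3\delta=K^{-7}$ in norm. Denote the last two estimates by $\tilde a$ and $\tilde G$, with $\tilde G$ symmetric and fixed during the stage. We have

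$$\mathrm{dist}(g,V_j)^2=\|g\|^2-\langle a,G^{-1}a\rangle,$$

and also $\|a\|\le K$, $\|\tilde G^{-1}\|\le2K$ and $\|\tilde G^{-1}-G^{-1}\|\le2K^{-5}$. Substituting the estimates therefore gives $\mathrm{dist}(g,V_j)^2$ with error at most $K^{-2}\le\sigma^2$.

*Step 3: the search.* Begin stage $j$ with $D=\{c\in\mathbb R^j:\langle c,\tilde Gc\rangle\le2\}$. Since $\frac12G\preceq\tilde G\preceq\frac32G$,

$$\{c:\|Ec\|^2\le4/3\}\subset D\subset\{c:\|Ec\|\le2\}. \tag{16}$$

Probe at $p=Ec$, where $c$ is the centroid of $D$; at stage $0$, take $p=0$. Then perform the first applicable action.

- (i) If the estimate of $\|g\|$ is at most $3\xi/2$, make the algorithm hold an approximation of $p$ as in Step 2, and stop.
- (ii) If the estimate of $\mathrm{dist}(g,V_j)^2$ is at least $2\sigma^2$, put $p_{j+1}=p$ and $g_{j+1}=g$, and begin stage $j+1$.
- (iii) Otherwise replace $D$ by $\{c'\in D:\langle\tilde a,c'-c\rangle\le0\}$ and probe again.

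In case (i), $\|F(p)\|\le2\xi$ and $\|p-x^*\|\le3$. Lemma 2 gives $r(p)^2\le12\xi$, that is, $r(p)\le\varepsilon/2$. Case (ii) preserves (14), so it cannot occur when $j=d$.

In case (iii), $\|g\|\ge\xi$ and $\mathrm{dist}(g,V_j)\le2\sigma$, which forces $j\ge1$. Let $Ec^*$ be the orthogonal projection of $x^*$ onto $V_j$, and put

$$D^*=\{c':\|E(c'-c^*)\|\le\sigma/M\}.$$

By (16), $D^*$ lies in the initial set $D$. For $c'\in D^*$, Lemma 2 yields

$$\begin{aligned}\langle a,c'-c\rangle&=\langle g,x^*-p\rangle+\langle g,Ec^*-x^*\rangle+\langle g,E(c'-c^*)\rangle\\ &\le-\xi^2/4+2\sigma+\sigma=-5\sigma .\end{aligned}$$

Replacing $a$ by $\tilde a$ changes the left side by at most $4\sqrt K\,K^{-7}\le\sigma$. Thus $\tilde a\ne0$, and every cut retains $D^*$. By Lemma 3 and (16), a stage contains at most $3d\log(2M/\sigma)$ cuts. Hence case (i) occurs within $O(d^2\log(L/\varepsilon))$ probes.

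*Step 4: the count.* Each probe takes $O(d\,3^d)$ moves. Each move has

$$\log(2+|t|)=O(13^d\log K)=O\big(13^dd^2\log(L/\varepsilon)\big).$$

Lemma 6 now gives (12), because $39^d$ times a fixed polynomial in $d$ is $O(40^d)$. Let $N$ be this bound, rounded up.

*Step 5: removal of idle iterations.* In each idle iteration, use a relaxation $\tau^\circ\in(0,1)$ instead of $0$. Compare the actual run with the run that has the same parameters but exact idle iterations. Every $S_\tau$ fixes $x^*$ and is $(1+\Lambda)^2$-Lipschitz. By Lemma 2,

$$\|S_{\tau^\circ}(y)-y\|\le2\Lambda^2\tau^\circ\|y-x^*\|.$$

Put $B=(1+2\max\{\mu,|\beta|\})(1+\Lambda)^2$. Induction gives $\|y^k-x^*\|\le B^{k+1}$ in both runs, and shows that their iterates up to time $k$ differ by at most $2\Lambda^2\tau^\circ kB^k$.

Choose $\tau^\circ$ so that this is at most $\delta$ for $k=N$. All observed lengths then have the accuracy assumed above. The final iterate lies within $(d+2)\delta$ of $p$, so its residual is at most $\varepsilon/2+2\Lambda(d+2)\delta\le\varepsilon$. ∎

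### 3.3. Lower Bounds for the Inertial Algorithm

All examples below have $A=0$ and $T=I$, so that

$$x^{k+1}=y^k-\alpha_k(y^k-Uy^k),\qquad r(x)=\|x-Ux\|. \tag{17}$$

In Theorems 9 and 10, $U$ is a nonexpansive map of the plane. Extending it by the identity on the orthogonal complement gives a problem in $\mathcal P(d,L)$ for every $d\ge2$ and $L\ge1$.

**Theorem 9.** *Let $d\ge2$. For all sufficiently small $\varepsilon$:*

1. *if $\Theta\subset[0,\infty)$, then $N_\Theta(\varepsilon)\ge\frac12\varepsilon^{-2}$;*
2. *if $\bar\theta<1$, then $N_\Theta(\varepsilon)\ge c\,\varepsilon^{-2}$, where $c>0$ depends only on $\bar\theta$;*
3. *if $\bar\theta\le1$, then $N_\Theta(\varepsilon)\ge\frac12\varepsilon^{-1/2}$.*

*Proof.* For parts 1 and 2, identify the plane with $\mathbb C$. Take $x^0=1$ and $Ux=e^{i\omega}x$, where $\sin(\omega/2)=\varepsilon$ and $0<\omega<\pi/3$. Then $r(x)=2\varepsilon|x|$ and $x^{k+1}=m_ky^k$, where $m_k=1-\alpha_k+\alpha_ke^{i\omega}$. We have

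$$\sqrt{1-\varepsilon^2}\le|m_k|\le1,\qquad \arg m_k\in[0,\omega],\qquad \arg(m_k-1)=\psi:=\frac{\pi+\omega}2 .$$

(1) Let $\Sigma(a,b)$ be the closed sector with arguments in $[a,b]$, including $0$. We show by induction that $x^k\ne0$ and

$$w_k:=(x^k-x^{k-1})/x^k\in\Sigma(0,\psi).$$

This holds for $k=0$. If it holds for $k$, then $q=y^k/x^k=1+\theta_kw_k$ satisfies $|q|\ge\sin\psi=\sqrt{1-\varepsilon^2}$ and $0\le\arg q\le\arg w_k$, with $\arg0=0$. Moreover,

$$w_{k+1}=1-\frac1{m_kq}=\frac{\theta_kw_k}{m_kq}+\frac{m_k-1}{m_k}.$$

The first expression has nonnegative imaginary part, since $0\le\arg(m_kq)\le\psi+\omega<\pi$. Both terms of the second lie in the convex sector $\Sigma(-\omega,\psi)$. Hence $w_{k+1}\in\Sigma(0,\psi)$.

It follows that $|x^{k+1}|\ge(1-\varepsilon^2)|x^k|$. Therefore $r(x^k)>\varepsilon$ for $k<\frac12\varepsilon^{-2}$.

(2) Put $z_k=\mathrm{Log}(x^k/x^{k-1})$, so that $z_0=0$. While $z_k$ is small,

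$$z_{k+1}=\mathrm{Log}\,m_k+\mathrm{Log}\big(1+\theta_k(1-e^{-z_k})\big)=\mathrm{Log}\,m_k+\theta_kz_k+O(|z_k|^2),$$

with an absolute constant. Since $|\mathrm{Log}\,m_k|\le3\varepsilon$, induction gives $|z_k|\le4\varepsilon/(1-\bar\theta)$ for all $k$ when $\varepsilon$ is small. Taking real parts and using $|\log|m_k||\le\varepsilon^2$, we obtain

$$|\mathrm{Re}\,z_{k+1}|\le\bar\theta\,|\mathrm{Re}\,z_k|+C_1\varepsilon^2,$$

where $C_1$ depends only on $\bar\theta$. Thus $|x^k|\ge\exp(-C_1\varepsilon^2k/(1-\bar\theta))$, which proves part 2.

(3) Take $\|x^0\|=1$, and let $U$ be the proximal map of $2\varepsilon\|\cdot\|$. Then $r(x)=\min\{\|x\|,2\varepsilon\}$. The step length grows by at most $2\varepsilon$ per iteration, so $\|x^k-x^0\|\le\varepsilon k(k+1)$. Consequently, $r(x^k)\le\varepsilon$ requires $k(k+1)\ge(1-\varepsilon)/\varepsilon$. ∎

The next theorem shows that the second logarithm in (12) is necessary. When the displacements of $U$ are small, bounded inertia needs logarithmically many iterations to leave the neighborhood of a line.

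**Theorem 10.** *There is an absolute constant $c>0$ such that, for $d\ge2$, every $\Theta$ and all sufficiently small $\varepsilon$,*

$$N_\Theta(\varepsilon)\ge c\,\log\frac1\varepsilon\,\Big(1+\frac{\log(1/\varepsilon)}{\log(2+2\bar\theta)}\Big). \tag{18}$$

*The last fraction is read as $0$ if $\bar\theta=\infty$.*

*Proof.* Fix a rule, and put

$$J=\Big\lfloor\frac{\log(1/\varepsilon)}{5\log8}\Big\rfloor,\qquad n=1+\Big\lfloor\frac{\log(1/\varepsilon)}{4\log(2+2\bar\theta)}\Big\rfloor .$$

Let $\rho_j=8^{-j}$, $s_j=2^{-j}\sqrt\varepsilon$, $t_0=0$ and $t_{j+1}=t_j+s_j\rho_j/3$. We shall choose points $z_0=x^0,z_1,\dots,z_J$ in the plane with $\|z_{j+1}-z_j\|=\rho_j/4$. Define

$$h_j(x)=t_j+s_j\|x-z_j\|,\qquad f_j=\max_{i\le j}h_i,\qquad U_j=\mathrm{prox}_{f_j}.$$

Each $U_j$ is nonexpansive and moves points by at most $s_0$. Two facts hold for every such choice of points.

First, the balls with centers $z_j$ and radii $\rho_j$ are nested. If $R=\|x-z_j\|\ge\rho_j$, then

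$$h_{j+1}(x)-t_j\le s_j\Big(\frac{\rho_j}3+\frac R2+\frac{\rho_j}8\Big)<s_jR=h_j(x)-t_j .$$

Thus $f_J=f_j$ outside the $j$th ball. The optimality condition for a proximal point is local, so

$$U_Jx=U_jx\qquad\text{if }\|x-z_j\|>\rho_j+s_0. \tag{19}$$

Second, $\|z_J-z_j\|\le2\rho_j/7$, so $h_j(z_J)\le t_{j+1}\le t_J$ for $j<J$. Hence $f_J(x)\ge f_J(z_J)+s_J\|x-z_J\|$ for all $x$. It follows that $\mathrm{Fix}(U_J)=\{z_J\}$ and that every subgradient of $f_J$ at any other point has norm at least $s_J$. Since $x-U_Jx\in\partial f_J(U_Jx)$,

$$\|x-U_Jx\|\ge s_J>\varepsilon\qquad\text{if }\|x-z_J\|>s_0. \tag{20}$$

Now run the rule for $J$ phases of $n$ iterations each. At the start of phase $j$, take a line $\ell$ through the last two iterates. Choose $z_j$ by moving from $z_{j-1}$ perpendicularly away from $\ell$ through the distance $\rho_{j-1}/4=2\rho_j$. Use $U_j$ throughout the phase.

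Let $d_i$ be the largest distance to $\ell$ among the iterates produced in the first $i$ steps of the phase. Then $d_1\le s_0$ and, for finite $\bar\theta$,

$$d_{i+1}\le(1+2\bar\theta)d_i+s_0.$$

The same bounds cover the extrapolated points $y^k$. By the choice of $n$, all these points lie within $\varepsilon^{1/4}$ of $\ell$. For small $\varepsilon$ we have $\rho_j\ge\varepsilon^{1/5}>\varepsilon^{1/4}+s_0$, so their distance from $z_j$ exceeds $\rho_j+s_0$.

By (19), the entire run is the run of the rule on the single operator $U_J$, whose fixed point is within distance $1$ of $x^0$. By (20), $r(x^k)>\varepsilon$ for all $k\le Jn$. This proves (18). ∎

### 3.4. The Optimal Rate

We write $\asymp$ for two-sided bounds as $\varepsilon\to0$, with positive constants depending on $d$, $L$ and $\Theta$.

**Theorem 11.** *Fix $d\ge2$, $L\ge1$ and an interval $\Theta\ni0$.*

1. *If $\Theta\subset[0,\infty)$ or $\bar\theta<1$, then $N_\Theta(\varepsilon)\asymp\varepsilon^{-2}$.*
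2. *If $\Theta$ contains a negative number and $\bar\theta=1$, then $\frac12\varepsilon^{-1/2}\le N_\Theta(\varepsilon)\le4\Lambda^2\varepsilon^{-2}$ for small $\varepsilon$.*
3. *If $\Theta$ contains a negative number and $1<\bar\theta<\infty$, then $N_\Theta(\varepsilon)\asymp\log^2(1/\varepsilon)$.*
4. *If $\Theta$ contains a negative number and $\bar\theta=\infty$, then $N_\Theta(\varepsilon)\asymp\log(1/\varepsilon)$.*

*In particular, $N_\Theta(\varepsilon)=o(\varepsilon^{-p})$ for every $p>0$ if and only if $\Theta$ contains a negative number and $\bar\theta>1$.*

*Proof.* With $\theta_k=0$ and $\alpha_k=\gamma_k=\frac12$, part 4 of Lemma 2 gives $\sum_kr(x^k)^2\le4\Lambda^2$. Hence $N_\Theta(\varepsilon)\le4\Lambda^2\varepsilon^{-2}$ for every $\Theta$. Together with Theorem 9, this proves parts 1 and 2.

The lower bounds in parts 3 and 4 come from Theorem 10. The upper bounds come from Theorem 8, with $\beta$ fixed in part 3, and with $\beta_0=2$ and $|\beta|\ge L/\varepsilon$ in part 4. ∎

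The class studied in [5] also contains discontinuous operators. For that larger class, the acceleration disappears.

**Theorem 12.** *Let $d\ge3$, $\Theta=\mathbb R$, $\|x^0\|=1$ and $0<\varepsilon<\frac15$. For every rule there is a firmly quasi-nonexpansive $U:\mathbb R^d\to\mathbb R^d$, with $\mathrm{Fix}(U)=\{0\}$ and $I-U$ demiclosed at $0$, such that (17) gives $r(x^k)>\varepsilon$ for all $k\le3/(100\varepsilon^2)$.*

*Proof.* We define $U$ at each $y^k$ when it is first queried. We maintain a line $\ell_k$ containing $x^{k-1}$ and $x^k$, with two properties:

- (a) $\mathrm{dist}(0,\ell_k)^2\ge(1-25\varepsilon^2)^k$;
- (b) $\ell_k$ contains at most one previously queried point $q$, and if it contains one, then $q\ne x^k$ and $q-Uq$ is parallel to $\ell_k$.

Take $\ell_0$ through $x^0$ and perpendicular to $x^0$. In the stated range of $k$, property (a) gives $\mathrm{dist}(0,\ell_k)\ge\frac12$.

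If $y^k$ has been queried before, then $y^k=q$. Since $\alpha_k>0$, the point $x^{k+1}$ lies on $\ell_k$ and differs from $q$. We put $\ell_{k+1}=\ell_k$.

Suppose that $y^k$ is new. Let $p$ be the point of $\ell_k$ nearest to $0$, and let $h$ be a unit vector orthogonal to the linear span of $\ell_k$. For $\kappa\in[4\varepsilon,5\varepsilon]$, put

$$g=\kappa\,\frac p{\|p\|}+\sqrt{1-\kappa^2}\,h .$$

The planes $\ell_k+\mathbb Rg$ for different $\kappa$ meet only in $\ell_k$. We can therefore choose $\kappa$ so that this plane contains no earlier query outside $\ell_k$. Set $Uy^k=y^k-2\varepsilon g$. Then

$$\langle y^k-Uy^k,y^k\rangle=2\varepsilon\kappa\|p\|\ge4\varepsilon^2=\|y^k-Uy^k\|^2. \tag{21}$$

Let $\ell_{k+1}$ be the line through $x^k$ and $x^{k+1}$. It lies in the chosen plane, whose distance from $0$ is $\|p\|\sqrt{1-\kappa^2}$. This proves (a).

Since $\alpha_k>0$, the line $\ell_{k+1}$ meets $\ell_k$ only at $x^k$. Thus $x^k$ is the only possible query on it. By (b), $x^k$ has been queried only if $x^k=y^k$, and in that case $\ell_{k+1}$ is parallel to $g$. This proves (b).

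Finally, set $Ux=0$ at all unqueried points. By (21), $U$ is firmly quasi-nonexpansive with $\mathrm{Fix}(U)=\{0\}$. It satisfies $\|x-Ux\|\ge\min\{2\varepsilon,\|x\|\}$ everywhere. This gives demiclosedness at $0$ and, since $\|x^k\|\ge\frac12$, the residual bound. ∎

*Remark 13.* Lemmas 6 and 7 do not use finite dimensionality, and Theorem 8 uses it only to bound the number of independent vectors $g_i$. Hence Theorem 8 also holds in an arbitrary Hilbert space whenever the values of $F$ span a subspace of dimension at most $d$.

*Remark 14.* Theorem 8 determines what the recursion can achieve in exact arithmetic, and its rule is not proposed for numerical use. It requires very high precision, and its relaxation parameters come close to zero, whereas the convergence theorem in [5] keeps them bounded away from zero.

In conclusion, for Lipschitz quasi-nonexpansive operators in fixed dimension $d\ge2$, the inertial SCFP iteration can be made superpolynomially fast exactly when its inertia may both reverse and amplify a step. We have not determined the exponent in part 2 of Theorem 11, nor whether the exponential dependence on $d$ in (12) is necessary.
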